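# Parameter Sharing Sets the Noise Threshold for Classical Simulation of Quantum Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise on the rotation gates of a quantum neural network damps its high Fourier modes. If every gate has its own random angle, any constant noise rate makes the network classically simulable on average. Practical models feed one angle into several gates, and this argument does not cover them. Here we show that the outcome depends sharply on the number $r$ of gates that share an angle. For $r\le3$, we give a polynomial-time classical algorithm at every positive noise rate, even with intermediate measurements and feed-forward. For $4\le r\le7$, we find the exact threshold: simulation is BQP-complete below $\gamma_*=\frac12-\sin\frac\pi8\approx11.73\%$ and takes polynomial time above it. For large $r$, the transition occurs at $\sin^2\frac\pi8-\Theta(1/r)$. Without feed-forward, and with a single Pauli observable, four uses remain BQP-complete at a small constant noise rate. The hardness lies in the zero-frequency coefficient, so concentration at low frequency does not imply classical simulability.

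## I. Introduction

The output of a quantum neural network (QNN) is a Fourier series in its rotation angles [1], and noise acts on this series as a filter. Fontana *et al.* used this fact to simulate noisy variational circuits in polynomial time, on average over independent uniform angles [2]. Lu *et al.* treated Clifford circuits with general Pauli rotations, each dephased along its own axis at rate $\gamma$ [3]. They showed that the mode $\omega$ is damped by $(1-2\gamma)^{\|\omega\|_1}$, and proposed this band limitation as a guide to where quantum advantage can survive. Related algorithms cover other noise models [4–7] and noiseless scrambling circuits [8]. They also require independent random gates, or else random inputs and depolarizing noise on all gates [9].

Independence fails in many models of interest. Data re-uploading repeats each input [10], as in the numerical experiments of Ref. [3]. Even one controlled rotation consists of two Pauli rotations with a common angle. Fontana *et al.* showed that their algorithm can fail for correlated angles, and left open whether such circuits retain an advantage [2]. For unrestricted angles the answer is known. At $\gamma\ge\gamma_\infty=\sin^2\frac\pi8\approx14.64\%$, every noisy rotation is a mixture of Clifford gates [11,12]. Below this rate, the angle $\pi/4$ gives universality with feed-forward [13]. The threshold is thus zero for independent random angles and $\gamma_\infty$ for chosen ones. How much sharing does a randomly parameterized network need in order to withstand noise?

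In this work, we prove that four uses of each angle are necessary and sufficient, unless quantum computation is classically simulable. We also determine exactly how much noise four uses tolerate when feed-forward is allowed.

*Classical simulation*—With shared angles, a single Fourier coefficient can collect exponentially many interfering Pauli paths. Our algorithm samples Clifford circuits whose mean is a heavily smoothed version of the network, and then removes the smoothing by extrapolation. Replacing low moments of random gates by Clifford averages is a known device [14,15]. Extrapolation in noise is used in error mitigation [16] and in numerical tensor-network simulation [17]. Here the two together give the output at a specified parameter vector in provably polynomial time.

*Hardness*—Four noisy qubits rotated by the same unknown angle can be converted into a distillable magic state. The conversion uses parity checks of the kind in Ref. [13], and it succeeds exactly when the Clifford average ceases to exist. Rizzo and Leone recently extracted exact magic states from a few copies of an unknown pure qubit [18]. Our setting requires mixed inputs, a matching simulation algorithm and, for the model of Ref. [3], a way to remove classical control.

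The paper is organized as follows. Section II A states the phase diagram. Sections II B and II C explain its two sides, and Section II D treats circuits without feed-forward. Section III discusses limitations. The Supplementary Material contains the proofs.

## II. Results

### A. Phase Diagram for Shared Parameters

*Noise model.* Let $P$ be a Hermitian Pauli operator, with either sign, and let $\Pi_\pm=(I\pm P)/2$. As in Ref. [3], the rotation $e^{-i\theta P/2}$ is followed by the channel $\rho\mapsto(1-\gamma)\rho+\gamma P\rho P$, where $0\le\gamma<1/2$. Put $\eta=1-2\gamma$. The noisy rotation is $\mathcal N_P[\eta e^{i\theta}]$, where

$$
\mathcal N_P[z](\rho)=\Pi_+\rho\Pi_++\Pi_-\rho\Pi_-+z\,\Pi_-\rho\Pi_++\bar z\,\Pi_+\rho\Pi_- . \tag{1}
$$

This map is a channel for $|z|\le1$, and a Clifford gate for $z\in Q:=\{1,i,-1,-i\}$.

*Circuit model.* An *$r$-use circuit* starts in $|0\cdots0\rangle$ and has angles $\theta=(\theta_1,\dots,\theta_d)$, which may be inputs or weights. At each step, a classical controller selects a Clifford gate, a Pauli measurement, or a noisy rotation $\mathcal N_P[\eta e^{i\theta_j}]$. The controller is a Boolean circuit that sees earlier measurement outcomes but not $\theta$. It selects each index $j$ at most $r$ times in any run, and finally outputs $\pm1$. We write $f(\theta)$ for the mean output and $N$ for the size of the circuit description.

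A circuit is *static* if its only measurement is one Pauli observable at the end. Static $1$-use circuits are the circuits of Ref. [3] on the input $|0\cdots0\rangle$.

*Simulation task.* Given a circuit, the vector $\theta$ and $\varepsilon\in(0,1]$, output $\tilde f$ such that

$$
\mathbb E\,|\tilde f-f(\theta)|^2\le\varepsilon . \tag{2}
$$

The mean is over uniform $\theta\in[0,2\pi)^d$ and the algorithm's coins. As in Refs. [2,3], the guarantee must hold for every circuit. The integer $r$ and the rational number $\gamma$ are fixed.

We call the task *easy* if a classical algorithm solves it in time $\mathrm{poly}(N,1/\varepsilon)$. We call it *hard* if any solver with $\varepsilon=1/2$ lets a randomized classical machine decide every promise problem in BQP in polynomial time. A quantum computer can always solve the task, so hard means BQP-complete.

**Theorem 1.** *For $r$-use circuits, the following hold.*

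*(a) If $r\le3$, the task is easy for every $\gamma>0$. The running time is $\mathrm{poly}(N)\,(2/\varepsilon)^{O(\gamma^{-1}\log\gamma^{-1})}$.*

*(b) If $4\le r\le7$, the task is hard for $\gamma<\gamma_*$ and easy for $\gamma>\gamma_*$, where*

$$
\gamma_*=\tfrac12-\sin\tfrac\pi8=0.11731\ldots
$$

*(c) If $r\ge8$, the task is hard for $\gamma\le0.118$. It is also hard if $2\eta^2>1+\frac6{r-3}$, and it is easy if $2\eta^2<1+\frac1{100r}$.*

Since $\gamma_\infty$ corresponds to $2\eta^2=1$, the transition is located as follows.

| Uses per angle | Critical noise rate |
|---|---|
| $1,2,3$ | $0$ |
| $4,5,6,7$ | $\frac12-\sin\frac\pi8$ |
| $r\ge8$ | strictly larger, and $\sin^2\frac\pi8-\Theta(1/r)$ as $r\to\infty$ |

### B. Classical Simulation via Frequency Extrapolation

Call a function on $\mathbb C^r$ *separately affine* if it is real-affine in each variable. By Eq. (1), a circuit depends in this way on the $r$ gates that share an angle, wherever they are placed.

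**Definition 1.** A *Clifford model* for $(r,\eta)$ is a probability distribution $\mu$ on $Q^r$ such that, for every separately affine $G$,

$$
\mathbb E_{w\sim\mu}\,G(w)=\mathbb E_\theta\, G(\eta e^{i\theta},\dots,\eta e^{i\theta}).
$$

A Clifford model makes the mean of $f$ accessible to stabilizer simulation. To reach $f(\theta)$ itself, let $|\omega|_0$ count the nonzero entries of $\omega\in\mathbb Z^d$, and define

$$
f_\lambda(\theta)=\sum_\omega\lambda^{|\omega|_0}\hat f(\omega)\,e^{i\omega\cdot\theta}. \tag{3}
$$

This is the mean output when each angle is kept with probability $\lambda$ and redrawn otherwise. If $\mu$ has full support, then for small constant $\lambda$ this process is still a mixture of Clifford circuits. Noise makes $f_\lambda$ close to a polynomial in $\lambda$ of degree $O(\log(1/\varepsilon))$. Extrapolating to $\lambda=1$ therefore amplifies the sampling error only polynomially.

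**Theorem 2.** *If $(r,\eta')$ has a Clifford model for some $\eta<\eta'\le1$, the task for $r$-use circuits can be solved in time $\mathrm{poly}(N)(2/\varepsilon)^C$, where*

$$
C=O\!\left(\frac{r^2}{\gamma}\log\frac{3\eta'}{\eta'-\eta}\right).
$$

The proof is in Supp. I, and the models are constructed in Supp. II. For $r\le3$, the four Clifford angles integrate the circuit exactly. For $r\le7$, any eight equally spaced angles do. The eight odd multiples of $\pi/8$ give Clifford mixtures precisely when $\gamma\ge\gamma_*$.

### C. Hardness at Zero Frequency

Apply noisy $Z$ rotations with a common angle $\theta$ to four qubits in $|+\rangle$. Two rounds of parity checks leave one qubit in an unnormalized state $\sigma_\theta$ satisfying

$$
8\,\mathrm{Tr}[(I-X+Z)\sigma_\theta]=1-2\eta^2+\eta^4\cos^22\theta . \tag{4}
$$

The mean of the right side is $1-2\eta^2+\eta^4/2$. It is negative exactly when $\eta^2>2-\sqrt2$, that is, when $\gamma<\gamma_*$. The averaged state can then be distilled by Reichardt's theorem [13].

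For any BQP instance with answer $b=\pm1$ and any inverse-polynomial $\delta$, this gives a $4$-use circuit with $b\,\mathbb Ef\ge1-\delta$ (Supp. III). Since $|f|\le1$, it follows that $\mathbb E|f-b|^2\le2\delta$. Almost all the Fourier weight sits at $\omega=0$, and that one coefficient is BQP-hard to estimate.

The landscape need not be flat. Multiplying the output by the readout of one extra rotated qubit gives approximately $b\,\eta\cos\theta_0$. This function has a gradient of constant size, and the sign of the gradient is BQP-hard to find.

### D. Circuits without Feed-Forward

Distillation requires classical control, which static circuits lack. However, four rotations with a common angle form a doubly controlled rotation. On average, this gate computes an AND that works half of the time. We amplify it into reliable classical control using only Clifford gates and further copies of the same gate.

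**Theorem 3.** *There is a constant $\gamma_0>0$ such that the task is hard for static $4$-use circuits whenever $\gamma\le\gamma_0$. It is easy for these circuits whenever $\eta^2<\sqrt3-1$, and in particular for $\gamma\ge0.0723$.*

The proof is in Supp. IV. Together with Theorem 1(a), this shows that the simulation theorem of Refs. [2,3] extends to three uses per angle, and that extending it to four would imply $\mathrm{BPP}=\mathrm{BQP}$. It also shows that feed-forward changes the complexity of $4$-use circuits at noise rates between $7.23\%$ and $11.73\%$.

## III. Conclusion and Outlook

At any fixed number of uses, noise confines a QNN to low frequencies. Whether the surviving coefficients can be computed classically depends on parameter sharing. They can be computed at any positive noise rate for three uses, whereas four uses support universal computation up to an exactly known threshold.

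Our statements concern worst-case circuits at uniformly random angles, and do not describe trained parameters. The hardness results assume noiseless Clifford operations, as in the basic model of Ref. [3]. The hard functions are easy to learn from data, so they do not rule out classical surrogates built with the help of a quantum device [19].

Three cases are not settled here: the noiseless point for $r\le3$, the exact threshold for each $r\ge8$, and the exact threshold for static circuits. We have not estimated $\gamma_0$.

# Supplementary Material

## I. Proof of Theorem 2

Replace the $k$th use of $\theta_j$ by $\mathcal N_P[z_{jk}]$, and call the resulting mean output $F(z)$. It is a sum over measurement records, and each term contains each $z_{jk}$ in at most one gate. Hence $F$ is separately affine.

We have $|F|\le1$ when all $|z_{jk}|\le1$, and $f(\theta)$ is the value of $F$ at $z_{jk}=\eta e^{i\theta_j}$. When all $z_{jk}\in Q$, a run of the circuit can be sampled in time $\mathrm{poly}(N)$ by the Gottesman–Knill theorem [20].

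### A. Band limitation

The following lemma uses the Gaussian representation of dephasing from quantum metrology [21].

**Lemma 1.** *Every $r$-use circuit satisfies $\sum_{|\omega|_0>K}|\hat f(\omega)|^2\le e^{-4\gamma K/r}$.*

*Proof.* Let $\xi_{jk}$ be independent centered Gaussians with $\mathbb Ee^{i\xi_{jk}}=\eta$. Since $F$ is separately affine, $f(\theta)=\mathbb E F\big((e^{i(\theta_j+\xi_{jk})})_{jk}\big)$.

The means $\bar\xi_j=r^{-1}\sum_k\xi_{jk}$ are independent of the differences $\xi_{jk}-\bar\xi_j$. Averaging over the differences first gives $f(\theta)=\mathbb E\,g(\theta+\bar\xi)$ for some $g$ with $|g|\le1$. Therefore

$$
\hat f(\omega)=\eta^{\|\omega\|_2^2/r}\,\hat g(\omega).
$$

Now use $\|\omega\|_2^2\ge|\omega|_0$, $\eta\le e^{-2\gamma}$ and $\sum_\omega|\hat g(\omega)|^2\le1$. ∎

### B. Extrapolation

**Lemma 2.** *Let $\gamma>0$ and $\lambda_*\in(0,1)$. Suppose that, for all $\theta$ and all $\lambda\in[0,\lambda_*]$, a random variable in $[-1,1]$ with mean $f_\lambda(\theta)$ can be sampled in time $\mathrm{poly}(N)$. Then Eq. (2) can be achieved in time $\mathrm{poly}(N)(2/\varepsilon)^{O((r/\gamma)\log(2e/\lambda_*))}$.*

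*Proof.* Put $K=\lceil\frac r{4\gamma}\ln\frac2\varepsilon\rceil$. For $0\le m\le K$, define

$$
\lambda_m=\frac{m\lambda_*}K,\qquad \ell_m=\prod_{l\ne m}\frac{1-\lambda_l}{\lambda_m-\lambda_l}.
$$

These weights satisfy

$$
\sum_m|\ell_m|\le\sum_m\frac{(K/\lambda_*)^K}{m!\,(K-m)!}\le\Big(\frac{2e}{\lambda_*}\Big)^K.
$$

Let $Y_m$ be the average of $M=\lceil2\varepsilon^{-1}(2e/\lambda_*)^{2K}\rceil$ independent samples at $\lambda_m$. Output $\tilde f=\sum_m\ell_mY_m$. For each $\theta$, its variance is at most $\varepsilon/2$ and its mean is

$$
\sum_\omega b_{|\omega|_0}\hat f(\omega)e^{i\omega\cdot\theta},\qquad b_k=\sum_m\ell_m\lambda_m^k .
$$

Here $b_k$ is the value at $1$ of the polynomial that interpolates $\lambda^k$ at the nodes. Thus $b_k=1$ for $k\le K$.

For every $k$, all divided differences of $\lambda^k$ on $[0,1]$ are nonnegative. Each term of Newton's interpolation formula at the point $1$ is therefore nonnegative, and so is the remainder. This gives $0\le b_k\le1$.

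By Parseval's identity and Lemma 1, the mean squared bias is at most $\sum_{|\omega|_0>K}|\hat f(\omega)|^2\le\varepsilon/2$. The algorithm uses $(K+1)M$ samples. ∎

### C. The sampler

Draw a sample from the Clifford model for $(r,\eta')$. Independently replace each coordinate, with probability $p=1-\eta/\eta'$, by a uniform element of $Q$. This multiplies the conditional mean of each coordinate by $\eta/\eta'$. The result is a Clifford model $\mu$ for $(r,\eta)$ with $\mu(w)\ge(p/4)^r$ for all $w$.

Next define the signed weights

$$
q_\theta(w)=\prod_{k=1}^r\frac{1+2\,\mathrm{Re}(\bar w_k\,\eta e^{i\theta})}4,\qquad w\in Q^r .
$$

Since $\sum_{w\in Q}w=\sum_{w\in Q}w^2=0$, each factor has total weight $1$ and first moment $\eta e^{i\theta}$. Hence $\sum_wq_\theta(w)G(w)=G(\eta e^{i\theta},\dots,\eta e^{i\theta})$ for separately affine $G$.

Also $|q_\theta(w)|\le(3/4)^r$. For $0\le\lambda\le\lambda_*:=\frac12(p/3)^r$, the weights

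$$
\nu_{\lambda,\theta}=(1-\lambda)\mu+\lambda q_\theta
$$

therefore form a probability distribution.

Draw $w_j\sim\nu_{\lambda,\theta_j}$ independently for each $j$, and simulate one run of the resulting stabilizer circuit. Its mean output is

$$
\sum_{J\subseteq\{1,\dots,d\}}\lambda^{|J|}(1-\lambda)^{d-|J|}\,\mathbb E[f\mid\theta_J]=f_\lambda(\theta).
$$

Lemma 2 now gives Theorem 2. ∎

*Finite precision.* The replacement step shows that $\eta'$ can be lowered slightly to a rational value. Definition 1 is then a fixed rational linear program, so the model can be taken to be a fixed rational table. Rounding the sampling probabilities to $O(\log(N/\varepsilon))$ bits adds an error that is absorbed by halving $\varepsilon$.

## II. Construction of Clifford Models

**Lemma 3.** *The pair $(r,\eta')$ has a Clifford model in each of the following cases:*

*(i) $r\le3$ and $\eta'=1$;*

*(ii) $r\le7$ and $\eta'=2\sin\frac\pi8$;*

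*(iii) $\sqrt2\,\eta'=1/\cos\delta$, where $\delta=1/(10\sqrt r)$.*

*Proof.* The function $G(\eta'e^{i\theta},\dots,\eta'e^{i\theta})$ is a trigonometric polynomial of degree at most $r$. Its mean equals its average over any $m>r$ equally spaced angles.

(i) Take the four multiples of $\pi/2$.

(ii) Take the eight odd multiples of $\pi/8$. At each of them, $|\cos\theta|+|\sin\theta|=1/(2\sin\frac\pi8)$. So $\eta'e^{i\theta}$ lies in the convex hull of $Q$. Choose one of the eight angles uniformly, and draw $w_1,\dots,w_r\in Q$ independently with mean $\eta'e^{i\theta}$.

(iii) Put $t=\sqrt2\eta'<1.01$. In the coordinates $(\mathrm{Re}\,z+\mathrm{Im}\,z,\ \mathrm{Im}\,z-\mathrm{Re}\,z)$, the set $Q$ becomes $\{\pm1\}^2$. The point $\eta'e^{i(\phi+\pi/4)}$ becomes $(t\cos\phi,t\sin\phi)$. The weights

$$
\mu\big((\alpha_k,\beta_k)_k\big)=4^{-r}\,\mathbb E_\phi\prod_{k=1}^r(1+\alpha_kt\cos\phi)(1+\beta_kt\sin\phi)
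$$

thus satisfy the identity in Definition 1. It remains to prove that they are nonnegative.

The integrand is a product of $2r$ factors of the form $h_l(\phi)=1-t\cos(\phi-l\pi/2)$, with $l\in\{0,1,2,3\}$. A shift by $\pi/2$ permutes the $h_l$. It therefore suffices to show that every such product has a nonnegative integral over $|\phi|\le\pi/4$.

Write the product as $h_0^nR$, where $R$ collects the factors with $l\ne0$. On this arc $R>0$, and $h_0<0$ only for $|\phi|<\delta$. We may assume that $n$ is odd.

For $|\phi|\le3\delta\le0.3$ and $l\ne0$, we have $h_l\ge2/3$, $|h_l'|\le1.01$ and $h_l''=1-h_l$. Hence $(\ln h_l)''\ge-4$. It follows that $R\,e^{4r\phi^2}$ is log-convex, and so convex, on this interval.

Put $V(\phi)=R(\phi)+R(-\phi)$. The function $Ve^{4r\phi^2}$ is even and convex, so it is nondecreasing on $[0,3\delta]$. For $0\le\phi\le\delta$, this gives

$$
V(\phi+2\delta)\ge e^{-36r\delta^2}V(\phi)\ge\tfrac12V(\phi).
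$$

For the same $\phi$,

$$
h_0(\phi+2\delta)\ge h_0(2\delta)=(t-1)(1+2\cos\delta)\ge2|h_0(\phi)|.
$$

The integral of $h_0^nV$ over $[2\delta,3\delta]$ thus outweighs its negative integral over $[0,\delta]$. The rest of the arc contributes nonnegatively. ∎

In case (ii), $\eta'=1-2\gamma_*$. In case (iii), $2\eta'^2=1+\tan^2\delta\ge1+\frac1{100r}$. Theorem 2 now gives all the easiness statements of Theorem 1.

## III. Magic States from a Shared Angle

We use the following published result.

**Distillation theorem** [13,22]. *Let $\sigma$ be a fixed qubit state with $|\langle X\rangle|+|\langle Z\rangle|>1$. For every $\delta>0$, a stabilizer protocol with feed-forward, of size $\mathrm{poly}(1/\delta)$ and supplied with copies of $\sigma$, implements $T=e^{-i\pi Z/8}$ within diamond distance $\delta$.*

We also use a simple observation about the task.

**Lemma 4.** *Suppose that every BQP instance with answer $b=\pm1$ can be mapped in polynomial time to a circuit in a given class with $b\,\mathbb E_\theta f\ge0.9$. Then the task is hard for that class.*

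*Proof.* Run the solver with $\varepsilon=1/2$ at a uniform $\theta$. Clip its output to $[-1,1]$, which cannot increase the error. Then $b\,\mathbb E\tilde f\ge0.9-2^{-1/2}>0.19$. A constant number of independent runs determines $b$ with bounded error. ∎

**Lemma 5.** *Let $r\ge4+2k$ and $v(\theta)=1+\frac{\eta^2}2\sin2\theta$. The task for $r$-use circuits is hard if*

$$
D_k:=\mathbb E_\theta\big[v^k\,(1-2\eta^2+\eta^4\cos^22\theta)\big]<0 .
$$

*Proof.* One use of $\theta$ turns $|+\rangle$ into

$$
\rho_\theta=\tfrac12(I+\eta\cos\theta\,X+\eta\sin\theta\,Y).
$$

Apply a CNOT to two copies, measure $X$ on the control, and accept the outcome $+1$. The target is left in the unnormalized state with entries $\tau_{bb'}=\frac12\sum_{a,a'}(\rho_\theta)_{aa'}(\rho_\theta)_{a\oplus b,\,a'\oplus b'}$. Explicitly,

$$
\tau=\frac14\begin{pmatrix}1+\eta^2\cos2\theta&2\eta\cos\theta\\ 2\eta\cos\theta&1+\eta^2\end{pmatrix}.
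$$

Now apply a CNOT to two copies of $\tau$, measure $Z$ on the target, and accept $+1$. The control is left in the state $\sigma_\theta$ with entries $\tau_{bb'}^2$. Hence

$$
8\,\mathrm{Tr}[(I-X+Z)\sigma_\theta]=16(\tau_{00}^2-\tau_{01}^2)=(1+\eta^2\cos2\theta)^2-4\eta^2\cos^2\theta,
$$

which is Eq. (4).

Finally, measure $X\otimes Y$ on each of $k$ further pairs $\rho_\theta^{\otimes2}$, and accept only if all outcomes are $+1$. This multiplies $\sigma_\theta$ by $(v/2)^k$. The whole attempt uses $\theta$ exactly $4+2k$ times.

Averaged over $\theta$, the attempt succeeds with a positive constant probability. It then yields the state $\sigma\propto\mathbb E[v^k\sigma_\theta]$. If $D_k<0$, this state has $\langle X\rangle-\langle Z\rangle>1$.

Take a Clifford+$T$ circuit that decides the BQP instance with error at most $\delta/4$. Implement its $T$ gates by distillation, and give every attempt a fresh angle. The angles are independent, so in the circuit averaged over them the accepted qubits are independent copies of $\sigma$. Polynomially many attempts make the total added error at most $\delta/4$, including the chance of too few acceptances. Thus $b\,\mathbb Ef\ge1-\delta$, and Lemma 4 applies. ∎

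Three choices of $k$ give the hardness statements of Theorem 1.

*Four uses.* We have $D_0=1-2\eta^2+\eta^4/2$. This is negative for $\eta^2>2-\sqrt2=4\sin^2\frac\pi8$, that is, for $\gamma<\gamma_*$.

*Eight uses.* With $u=\eta^2$,

$$
D_2=1-2u+\tfrac58u^2-\tfrac14u^3+\tfrac1{32}u^4 .
$$

This polynomial decreases on $[0,1]$ and is below $-5\times10^{-4}$ at $u=0.764^2$. So $D_2<0$ for $\gamma\le0.118$.

*Many uses.* Since $v'=\eta^2\cos2\theta$, integration by parts gives

$$
\eta^4\,\mathbb E[v^k\cos^22\theta]=\frac{2\eta^2}{k+1}\,\mathbb E[v^{k+1}\sin2\theta]\le\frac3{k+1}\,\mathbb E[v^k],
$$

where we used $0<v\le3/2$. Take $k=\lfloor(r-4)/2\rfloor$, so that $k+1\ge(r-3)/2$. Then $D_k<0$ whenever $2\eta^2>1+\frac6{r-3}$.

This completes the proof of Theorem 1. ∎

## IV. Proof of Theorem 3

### A. Classical control from four rotations

A *gadget* is a fixed sequence of Clifford gates and rotations, with its own ancillas and its own angles, each angle being used at most four times. Qubits that are no longer needed are left idle and traced out. Let $\mathcal A$ be the set of channels that are limits of angle-averaged noiseless gadgets. It is closed under composition, tensor products and limits.

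We store a classical bit in a qubit that has been copied by a CNOT to a discarded ancilla. Clifford gates alone then implement Pauli measurements, Pauli gates controlled by a bit, copying, XOR, NOT and fair coins. All of these lie in $\mathcal A$.

**Lemma 6.** *The classical AND gate and the gate $T$ lie in $\mathcal A$.*

*Proof.* Let $A,B$ be commuting Hermitian Pauli operators, and put $\Pi=(I-A)(I-B)/4$. A *test of strength $p$* is the channel

$$
\rho\mapsto(I-\Pi)\rho(I-\Pi)\otimes|0\rangle\langle0|+\Pi\rho\Pi\otimes\mathrm{diag}(1-p,p).
$$

*Step 1: strength $1/2$.* Adjoin an ancilla $|0\rangle$. Rotate by a common angle $\theta$ about $I\otimes X$, $-A\otimes X$, $-B\otimes X$ and $AB\otimes X$. The product of these rotations is $e^{-2i\theta\,\Pi\otimes X}$, which acts as

$$
|\psi\rangle|0\rangle\mapsto(I-\Pi)|\psi\rangle|0\rangle+\Pi|\psi\rangle\big(\cos2\theta\,|0\rangle-i\sin2\theta\,|1\rangle\big).
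$$

Averaging over $\theta$ gives the test of strength $1/2$. Taking $A,B$ to be the $Z$ operators of two classical bits $x,y$, we obtain the operation $x\star y=xyc$, where $c$ is a fresh fair coin.

*Step 2: amplification.* Repeated tests return only zeros on the range of $I-\Pi$, and independent bits on the range of $\Pi$. Combine the outputs of two tests of strength $1/2$ as $x\oplus y\oplus(x\star y)$. This is a test of strength $5/8$.

Next, combine three tests of strength $p$ as

$$
x\oplus\big((x\oplus y)\star(x\oplus z)\big).
$$

Depending on the coin, this is either $x$ or the majority of $x,y,z$. The new strength is $p+\frac12p(1-p)(2p-1)$. Starting from $5/8$, the iteration converges to $1$. So the test of strength $1$ lies in $\mathcal A$, and in particular AND does.

*Step 3: feed-forward.* Let $A$ be the $Z$ operator of a classical bit $x$. The test of strength $1$ measures $B$ if $x=1$. If $x=0$, it does nothing and records $0$.

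To apply $S=\mathrm{diag}(1,i)$ conditionally on $x$, adjoin the ancilla $(|0\rangle+i|1\rangle)/\sqrt2$. Conditionally measure $Z\otimes Z$ on the data and the ancilla, and then conditionally measure $X$ on the ancilla. Call the records $m_1,m_2$. If $x=1$, the data undergo $Z^{m_1+m_2}S$ up to a phase. If $x=0$, they are untouched and $m_1=m_2=0$. Applying $Z^{m_1+m_2}$ therefore leaves $S^x$.

Every Clifford gate is, up to a phase, a product of Clifford conjugates of $S$. Indeed,

$$
H\propto S\,(HSH)\,S,\qquad \mathrm{CZ}=S_1S_2\,(\mathrm{CNOT}\,S_2\,\mathrm{CNOT})^3 .
$$

So any Clifford gate or Pauli measurement can be conditioned on any Boolean function of earlier records. Every finite stabilizer protocol with feed-forward thus lies in $\mathcal A$.

The preparation of $\mathbb E_\theta\,\rho_\theta^{\otimes4}$ at $\eta=1$ also lies in $\mathcal A$. The protocol of Supp. III then shows that $T\in\mathcal A$. ∎

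### B. Hardness at constant noise

We use the following result of Aharonov and Ben-Or.

**Threshold theorem** [23]. *There is $\delta_0>0$ with the following property. Every quantum circuit with one output bit can be compiled efficiently into a Clifford+$T$ circuit with fresh ancillas and no intermediate measurements. If each gate is followed by an arbitrary channel on its qubits within diamond distance $\delta_0$ of the identity, the (recursive) majority of a block of output bits reproduces the original output up to error $0.01$.*

Let $\delta=\min(\delta_0,0.01)$. By Lemma 6, we can fix gadgets whose noiseless averages are within $\delta/2$ of $T$ and of AND. These gadgets are finite, so their averages are continuous in $\gamma$. There is therefore $\gamma_0>0$ such that both errors are at most $\delta$ for all $\gamma\le\gamma_0$.

Compile a circuit that decides the BQP instance with error $0.01$, and replace each $T$ by a fresh gadget. Different gadgets have independent angles, so averaging the circuit amounts to averaging each gadget. Idle ancillas are noiseless and can all be supplied at the start. The threshold theorem therefore applies.

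It remains to compute the final majority, which we do by von Neumann's method [24]. Majority and recursive majority have formulas of depth $D=O(\log N)$ over AND, XOR and NOT. Their input bits can be copied without error. Evaluate each gate three times, on independent evaluations of its inputs, and take the majority of the three results. This last operation needs one AND.

If each input evaluation errs with probability at most $2\delta$, the result errs with probability at most

$$
3(5\delta)^2+\delta\le2\delta .
$$

By induction this bound holds at the output. The construction has size $O(6^D)=\mathrm{poly}(N)$.

We obtain a static $4$-use circuit whose final bit is wrong with probability at most $0.04$, averaged over the angles. Measuring $Z$ on that bit gives $b\,\mathbb Ef\ge0.92$, and Lemma 4 applies.

### C. Simulation of static circuits

Assume $\eta^2<\sqrt3-1$. Equivalently, $\beta:=1-\eta^2-\eta^4/2>0$.

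Propagate the observable backward through the circuit. A noisy rotation about $P$ fixes every Pauli operator $O$ that commutes with $P$. Otherwise it maps $O$ to $\eta\cos\theta_j\,O+\eta\sin\theta_j\,iPO$. A Pauli path thus assigns to each index $j$ a word $u_j$ of length at most four, in the letters $\mathsf c$ and $\mathsf s$, which records its successive choices.

Let $u(\theta)$ be the product of cosines and sines spelled by $u$, and let $\bar u$ be its mean. Then

$$
f_\lambda(\theta)=\sum_{\text{paths}}a\prod_jW_j(u_j),\qquad W_j(u)=\eta^{|u|}\big[(1-\lambda)\bar u+\lambda\,u(\theta_j)\big].
$$

Here $a\in\{0,\pm1\}$ is the expectation in $|0\cdots0\rangle$ of the signed Pauli operator at the end of the path.

Among nonempty words, $\bar u$ equals $1/2$ for $\mathsf{cc}$ and $\mathsf{ss}$, and $3/8$ for $\mathsf{cccc}$ and $\mathsf{ssss}$. It equals $1/8$ for the six words with two of each letter, and vanishes otherwise.

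Define a distribution $\pi$ on words of length four by assigning

- mass $3\eta^2/8$ to each of $\mathsf{cccc}$ and $\mathsf{ssss}$;
- mass $\eta^2/8$ to each of $\mathsf{ccss}$ and $\mathsf{sscc}$;
- mass $\eta^4/8$ to each of $\mathsf{cscs}$, $\mathsf{cssc}$, $\mathsf{sccs}$ and $\mathsf{scsc}$;
- an additional mass $\beta/16$ to each of the sixteen words.

Let $\pi(u)$ be the probability of the prefix $u$. Every nonempty $u$ satisfies $\pi(u)\ge\eta^{|u|}\bar u+\beta/16$. For the empty word, $W_j=\pi=1$. Hence $|W_j(u)|\le\pi(u)$ for all $u$ whenever $\lambda\le\beta/16$.

Draw one word from $\pi$ for each $j$, and follow the path that reads the letters of these words in order. A given path is selected with probability $\prod_j\pi(u_j)$. The variable

$$
a\prod_j\frac{W_j(u_j)}{\pi(u_j)}
$$

lies in $[-1,1]$, has mean $f_\lambda(\theta)$, and is computable in time $\mathrm{poly}(N)$. Lemma 2 with $\lambda_*=\beta/16$ completes the proof of Theorem 3. ∎
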